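# B-ESG grammars are not closed under stabiliser normalisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The B-ESG grammars of Kissinger and Zamdzhiev describe infinite families of string diagrams. Their leading example is local complementation, the rule which brings stabiliser ZX-diagrams into graph-state normal form. We show that this normalisation cannot be carried out within B-ESG grammars. A grammar with three productions generates the $n$-qubit states of the concatenated five-qubit code, but in every B-ESG grammar, whatever its decoding system, the stabiliser diagrams for these states have $\Omega(n)$ interior spiders. A normal form has none. The proof rests on a trade-off between interior spiders and a graph width parameter, which we determine for these states up to a constant factor in the exponent. We also show that the boundary condition is the only obstacle. The normal forms of any B-ESG family of stabiliser diagrams are generated by a computable confluent grammar, and by a B-ESG grammar if each production of the original has at most one non-terminal.

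## 1 Introduction

A stabiliser diagram of the ZX-calculus is a network of spiders and Hadamard gates. Every non-zero diagram can be rewritten into a *normal form*, which has one spider for each input or output, some Hadamard wires between these spiders, and a one-qubit Clifford gate on each open wire. All other spiders, called *interior*, are removed using local complementation. This procedure underlies Backens's completeness theorem [1] and graph-theoretic circuit simplification [7].

Kissinger and Zamdzhiev [13] introduced B-ESG grammars in order to reason about infinitely many diagrams at once. They expressed local complementation as a B-ESG rewrite pattern, showed how to transform a grammar by rewriting the final parts of its productions, and asked for more powerful transformations. Zamdzhiev later developed double-pushout rewriting of one B-ESG grammar by another [17, 18]. A natural test for this programme is whether a family of stabiliser diagrams can be brought into normal form as a whole.

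We show that it cannot. Write $h$ for the edge label which decodes to a wire through a Hadamard gate, and $Z_0$ for the phase-free green spider. Consider the grammar $B_5$ with the following productions:

| Non-terminal | Body |
|---|---|
| $\mathsf S$ | a $Z_0$ spider with an $e$-edge to a non-terminal $\mathsf Y$ |
| $\mathsf Y$ | $Z_0$ spiders $v_1,\dots,v_5$ on a cycle of $h$-edges, each with an $e$-edge to its own non-terminal $\mathsf Y$ |
| $\mathsf Y$ | $Z_0$ spiders $v_1,\dots,v_5$ on a cycle of $h$-edges, each with its own output |

Both productions for $\mathsf Y$ have the connection instructions $(Z_0,e/h,v_i,in)$ for $i=1,\dots,5$. Expanding uniformly to depth $d$ gives the graph $W_d$, a complete 5-ary tree in which each group of siblings forms a cycle. This diagram has $n=5^d$ outputs and $(n-1)/4$ interior spiders. It denotes a state $\Psi_d$ of the concatenated five-qubit code.

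Our main result is that the number of interior spiders can be improved by at most a constant factor. For every B-ESG grammar there is an $\varepsilon>0$ such that each of its stabiliser diagrams for $\Psi_d$ has at least $\lfloor\varepsilon n\rfloor$ interior spiders. So no sound transformation which returns a B-ESG grammar can normalise $B_5$.

Boundary grammars are known to generate fewer graph languages than confluent ones, a standard example being the complements of binary trees [9, 11]. That separation gives no such bound, because a single interior spider, of phase $\pi/2$ and adjacent to all the others, complements any graph. The familiar invariants of local complementation do not suffice either. The states $\Psi_d$ have bounded rank-width, and unbounded linear rank-width already occurs for trees, which B-ESG grammars generate. Beigi et al. [2] construct particular graphs for concatenated codes by eliminating the interior vertices. Here we must rule out all graphs for the state, including those with many interior vertices.

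After fixing definitions in Section 2, we introduce *boundary width* in Section 3. We show that a graph of boundary width $k$ needs $n/2^{\Theta(k)}$ interior vertices to present $\Psi_d$, for $5\le k\le d/9-1$. In Section 4 we transfer the lower bound to B-ESG grammars. In Section 5 we show that normalisation becomes possible if non-terminals may be adjacent, or if the given grammar is linear.

## 2 Preliminaries

### 2.1 B-ESG grammars

We follow [13]. A *string graph* is a directed labelled graph made of node-vertices and wire-vertices. No two node-vertices are adjacent, and wire-vertices have in-degree and out-degree at most one. An *input* (*output*) is a wire-vertex with no incoming (outgoing) edge. An *encoded* string graph may also have encoding edges between node-vertices. A *decoding system* replaces each such edge by a connected string graph which contains its two ends, has no inputs or outputs, and depends only on the labels of the edge and its ends.

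A production of an edNCE grammar replaces a non-terminal vertex by a graph, its *body*. A connection instruction $(\sigma,\beta/\gamma,v,in)$ turns each $\beta$-edge from a $\sigma$-labelled neighbour to the non-terminal into a $\gamma$-edge from that neighbour to $v$, and similarly for $out$. The grammar is *confluent* if the order of replacements does not matter, and *linear* if each body has at most one non-terminal. All our grammars come with a decoding system.

**Definition 1 (B-ESG grammar [13]).** A B-ESG grammar is an edNCE grammar satisfying the following conditions.

- *Boundary:* no body has adjacent non-terminals, and no instruction has a non-terminal $\sigma$.
- *N1, N2:* the encoding edges of a body are exactly its edges between node-vertices, and instructions which join two node-vertices create encoding edges.
- *W1, W2:* wire-vertices in a body have in-degree and out-degree at most one, and carry no instructions.
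- *W3, W4:* a production has at most one instruction for each wire label $\sigma$, edge label and direction, and it creates no encoding edge. Every edge between a wire-vertex and a non-terminal is passed on by such an instruction.

A *rewrite pattern* is a pair of grammars whose productions are in bijection, such that corresponding bodies have the same non-terminals, inputs and outputs. An *instantiation* runs the same derivation in both grammars and decodes the results.

Let $E$ be an encoded graph derived by a B-ESG grammar. Each vertex of $E$ is created at a node of the derivation tree. Write $E_x$ for the set of vertices created at or below the node $x$. There is a constant $c$, depending only on the grammar, with these properties:

- **D1:** Each node creates at most $c$ vertices and has at most $c$ children. Decoding an edge creates at most $c$ vertices.
- **D2:** Adjacent vertices are created at comparable nodes.
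- **D3:** The vertices outside $E_x$ fall into at most $c$ classes, such that members of a class have the same label and the same labelled, directed edges to $E_x$.

D2 holds because non-terminals are never adjacent. D3 holds because the edges between $u$ and $E_x$ are determined by the label of $u$ and its edges, if any, to the non-terminal expanded at $x$.

We use one standard result. CMSO denotes monadic second-order logic over vertex sets, with counting modulo fixed integers.

**Fact 1 ([4, 10]).** Given a confluent edNCE grammar and a CMSO formula with free set variables, one can construct a deterministic bottom-up finite tree automaton with the following behaviour. It reads a derivation tree in which each node records which of the vertices it creates lie in each set. It accepts exactly when the derived graph and these sets satisfy the formula.

### 2.2 Stabiliser diagrams and normal forms

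A *stabiliser diagram* is a string graph without isolated wire-vertices whose nodes are spiders $Z_\alpha,X_\alpha$ with $\alpha\in\frac\pi2\mathbb Z$, and Hadamard gates $H$ with one incoming and one outgoing edge. Its inputs and outputs form the set $O$ of *legs*. Bending inputs into outputs, a diagram $D$ denotes a vector $[\![D]\!]\in(\mathbb C^2)^{\otimes O}$, which we view as a function on $\{0,1\}^O$. We ignore non-zero scalar factors.

A *stabiliser function* of bits $s_j$ equals
$$\lambda\, i^{\sum_j a_js_j}(-1)^{\sum_{j<l}b_{jl}s_js_l}\qquad(\lambda\in\mathbb C,\ a_j,b_{jl}\in\mathbb Z)$$
on an affine subspace over $\mathbb F_2$, and is zero elsewhere. The non-zero ones are exactly the stabiliser states [6]. The class is closed under products and under summing out variables. By inspection, a stabiliser function of two bits $s,t$ is a product of unary functions and one of $1$, $(-1)^{st}$, $[s=t]$ and $[s\ne t]$. A non-zero function is called *Hadamard* in the second case and *rigid* in the last two.

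The tensor of each vertex is a sum of product vectors indexed by one bit $s$, its *spin*. Wire-vertices and $Z$ spiders put $|s\rangle$ on every edge, $X$ spiders put $H|s\rangle$, and a Hadamard gate puts $|s\rangle$ on its incoming edge and $H|s\rangle$ on its outgoing edge. Hence
$$[\![D]\!](y)=\sum_{s:\ s|_O=y}F(s),\qquad F(s)=\prod_v w_v(s_v)\prod_{e:u\to v}M_e(s_u,s_v),\tag{2.1}$$
where the factors are stabiliser functions determined by the labels. The same formula holds for encoded and partly decoded graphs, by summing out the spins created when an edge is decoded.

For a simple graph $G$, let $e_G(s)$ count the edges whose ends both have spin 1. The *graph state* of $G$ is the function $(-1)^{e_G(s)}$.

**Definition 2 (Normal form).** A normal form has one $Z_0$ spider for each leg and a Hadamard wire for each edge of a simple graph $G$ on $O$. Each leg $o$ is joined to its spider by a fixed chain of one-qubit gates for one of the 24 Clifford operators $L_o$. We disregard the directions of the Hadamard wires.

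It denotes $\bigotimes_o L_o$ applied to the graph state of $G$. Every non-zero stabiliser diagram has a normal form with the same denotation [1], and usually it has many.

**Definition 3 (Interior spider).** A vertex of a diagram is *thin* if its degree is at most two, and *branching* otherwise. An interior spider is a branching vertex which is not joined to any leg by a path of thin vertices.

Normal forms have no interior spiders. Spiders of degree at most two are never counted, which only strengthens the lower bound.

**Problem 1 (Normalisation).** Given a B-ESG grammar of stabiliser diagrams, construct a grammar whose language contains a normal form of each of its non-zero diagrams.

## 3 Boundary width and the five-qubit code

In this section we set grammars aside and keep only the structure described by D2 and D3. The *cut-rank* $\rho_G(X)$ is the rank over $\mathbb F_2$ of the adjacency matrix between a vertex set $X$ and its complement.

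**Definition 4 (Boundary width).** An *elimination forest* of $G$ is a rooted forest on the vertices of $G$ in which adjacent vertices of $G$ are comparable. Write ${\downarrow}v$ for $v$ together with its descendants, and ${\uparrow}v$ for $v$ together with its ancestors. The width of the forest is $\max_v\rho_G({\downarrow}v)$. The boundary width of $G$ is the least width of an elimination forest.

**Definition 5 (Presentation).** A presentation of $\psi\in(\mathbb C^2)^{\otimes O}$ consists of a simple graph $G$ on $O\sqcup I$, arbitrary functions $w_i:\{0,1\}\to\mathbb C$ for $i\in I$, and arbitrary $2\times2$ matrices $L_o$ for $o\in O$, such that
$$\psi=L\varphi,\qquad L=\bigotimes_{o\in O}L_o,\qquad \varphi(y)=\sum_{z\in\{0,1\}^I}(-1)^{e_G(y,z)}\prod_{i\in I}w_i(z_i).\tag{3.1}$$
The members of $I$ are its *interior vertices*, and its boundary width is that of $G$.

The sign contributed by the edges leaving a set $X$ depends on the spins in $X$ only through $\rho_G(X)$ linear forms. Splitting the sum according to their values shows that
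$$\psi\text{ has Schmidt rank at most }2^{\rho_G(X)}\text{ between }X\cap O\text{ and }O\setminus X.\tag{3.2}$$
For normal forms this is an equality [12].

The five-qubit code, in graph form [16], is the isometry
$$\mathcal V|b\rangle=2^{-5/2}\sum_{y\in\{0,1\}^5}(-1)^{b(y_1+\dots+y_5)+y_1y_2+y_2y_3+\dots+y_5y_1}|y\rangle .$$
We need its standard property that
$$\mathcal V^\dagger P\,\mathcal V=0\quad\text{for every Pauli operator }P\text{ of weight one or two.}\tag{3.3}$$
Put $\mathcal V_0=1$, $\mathcal V_{d+1}=\mathcal V_d^{\otimes5}\mathcal V$ and $\Psi_d=\mathcal V_d(|0\rangle+|1\rangle)$. For $d\ge1$, this is the state denoted by the diagram $W_d$ of the introduction.

We identify the $n=5^d$ legs of $\Psi_d$ with the leaves of the complete 5-ary tree $T$ of height $d$. An *$\ell$-block* is the set of leaves below a node of height $\ell$. An edge of $T$ is *inside* the block if it lies below that node.

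A set $X$ of qubits is *correctable* for a subspace with projector $\Pi$ if $\Pi M\Pi$ is a multiple of $\Pi$ for every operator $M$ supported on $X$. Applying this to $M^\dagger M$ shows that **such an $M$ is either zero or injective on the subspace**. By linearity, $X$ is correctable for a tensor product of subspaces if its part in each factor is correctable. Every set is correctable for a one-dimensional subspace.

The first lemma is the usual argument for perfect tensors, as in [15].

**Lemma 1.** *Let $X\subseteq O$. Colour a leaf of $T$ black if it lies in $X$, and colour an inner node black if at least three of its children are black. Colour all other nodes white.*

1. *The Schmidt rank of $\Psi_d$ between $X$ and $O\setminus X$ is $2^r$, where $r$ is the number of edges of $T$ with ends of different colours.*
2. *If the root of an $\ell$-block $Q$ is white, then $X\cap Q$ is correctable for the image of $\mathcal V_\ell$.*

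*Proof.* (1) Take a node whose children are leaves, $j\le2$ of which have the minority colour. Apply $\langle a|$ to these $j$ qubits of $\mathcal V|b\rangle$. By (3.3), the resulting $2^{j+1}$ vectors are orthogonal and have equal norms. So a unitary on the majority qubits turns $\mathcal V|b\rangle$ into the product of $|b\rangle$, a fixed state, and $j$ Bell pairs shared with the minority. The Schmidt rank is therefore $2^j$ times the rank for the tree without these five leaves, where their parent is now a leaf on the side given by its colour. Repeat until only the root is left.

(2) We use induction on $\ell$, the case $\ell=0$ being trivial. It suffices to treat operators $M_1\otimes\dots\otimes M_5$, with one factor for each child. For at least three children, $\mathcal V_{\ell-1}^\dagger M_i\mathcal V_{\ell-1}$ is a scalar. What remains acts on at most two qubits, so (3.3) applies. ∎

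In particular, for $d\geq1$, any $j\le2$ legs have Schmidt rank $2^j$ with the remaining legs.

A union of correctable sets need not be correctable, so we introduce a subadditive measure which controls correctability. It is a ternary form of the Strahler number.

**Definition 6 (Fan).** A 0-fan is a single leaf. A $(j+1)$-fan is a union of three $j$-fans which lie in pairwise disjoint blocks. For $X\subseteq O$, let $\tau(X)$ be the least $j$ such that $X$ contains no $j$-fan.

By induction, a block containing a $j$-fan has height at least $j$, and an $(a+j)$-fan is a union of $3^j$ $a$-fans lying in pairwise disjoint blocks.

**Lemma 2.** *Let $X,Y\subseteq O$.*

1. *$\tau(X\cup Y)\le\tau(X)+\tau(Y)$.*
2. *If $X$ meets fewer than $3^j$ of the $\ell$-blocks, then $\tau(X)\le\ell+j$.*
3. *If $Q$ is an $\ell$-block and $\tau(X\cap Q)\le\ell$, then $X\cap Q$ is correctable for the image of $\mathcal V_\ell$.*

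*Proof.* (1) We show by induction on $a$ that an $(a+b)$-fan in $X\cup Y$ contains an $a$-fan in $X$ or a $b$-fan in $Y$. For $a=0$, the fan either meets $X$ or lies in $Y$. For $a>0$, either one of its three parts contains a $b$-fan in $Y$, or all three contain $(a-1)$-fans in $X$, whose union is an $a$-fan.

(2) An $(\ell+j)$-fan meets $3^j$ disjoint blocks of height at least $\ell$.

(3) A black node of height $\ell$ has an $\ell$-fan of $X$ below it. So the root of $Q$ is white, and Lemma 1(2) applies. ∎

Now fix a presentation of $\Psi_d$ and an elimination forest of width at most $k$. There are two trees in play, $T$ and the forest, and we assume no relation between them. Put $O_v=O\cap{\downarrow}v$. By (3.2) and Lemma 1(1), there is a set $C_v$ of at most $k$ edges of $T$ which meets every path from $O_v$ to $O\setminus O_v$.

**Lemma 3.** *Let $A$ be an ancestor-closed subset of the forest with $t$ minimal elements. There is a set $C$ of at most $tk$ edges of $T$ such that $\tau(A\cap Q)\le k+1+j$ whenever the block $Q$ has fewer than $3^j$ edges of $C$ inside it.*

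*Proof.* We first show that no $(k+1)$-fan is a chain of the forest, following the classical path-width argument for trees [8]. We claim that if an $a$-fan $X$ is a chain, then for some $v\in X$ there are $a$ edge-disjoint paths from $O_v$ to $O\setminus O_v$ inside the smallest block containing $X$. This forces $a\le|C_v|\le k$.

The claim is trivial for $a=0$. Otherwise the three parts of $X$ supply three such vertices, say $v_1$ below $v_2$ below $v_3$ in the forest. Take $v=v_2$ with its $a-1$ paths, and add the path of $T$ from $v_1\in O_v$ to $v_3\notin O_v$. This path has no edge inside the block of the part containing $v_2$, which proves the claim.

Next, partition $A$ into $t$ vertical paths of the forest, by walking up from each minimal element in turn through vertices not yet used. Let $C$ be the union of the sets $C_v$ over the top vertices $v$ of these paths. The path containing an element of $A$ is the one whose top is lowest among its ancestors, the element itself included. If a block has no edge of $C$ inside it, then all its leaves lie below the same tops. So its intersection with $A$ lies on one path and is a chain.

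Suppose that $A\cap Q$ contained a $(k+1+j)$-fan. It would then contain $(k+1)$-fans in $3^j$ disjoint sub-blocks of $Q$. One of these sub-blocks has no edge of $C$ inside it, so its fan is a chain, a contradiction. ∎

We can now prove the lower bound. The final count is modelled on the argument of Bravyi, Poulin and Terhal [3], which bounds the dimension of a code using correctable regions.

**Theorem 1.** *Every presentation of $\Psi_d$ of boundary width at most $k$ has at least $\lfloor n/5^{9(k+1)}\rfloor$ interior vertices, where $n=5^d$.*

*Proof.* Put $\kappa=k+1$ and $m=|I|$. We may assume $d\ge9\kappa$ and $m\le n/5^{5\kappa}$. Each $L_o$ is invertible, since each leg has Schmidt rank 2 with the others. Call the $5\kappa$-blocks *small* and the $8\kappa$-blocks *large*. Let $\mathcal C$ be the tensor product, over the large blocks, of the image of $\mathcal V_{8\kappa}$. Then $\Psi_d\in\mathcal C$.

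*Step 1: the top of the forest is correctable for a large subspace.* Let $A$ be the set of vertices $v$ such that ${\downarrow}v$ contains an interior vertex or an entire small block. This set is ancestor-closed and contains $I$. Its minimal elements have disjoint sets of descendants, so there are at most $m+n/5^{5\kappa}\le2n/5^{5\kappa}$ of them.

Take $C$ from Lemma 3. On average, a large block has at most $2k\cdot5^{3\kappa}$ edges of $C$ inside it. So at least half of the large blocks have at most $4k\cdot5^{3\kappa}<3^{7\kappa}$. Call these blocks *good*, and let $g\ge n/(2\cdot5^{8\kappa})$ be their number. A good block $Q$ has $\tau(A\cap Q)\le8\kappa$.

Let $\mathcal C'\subseteq\mathcal C$ be obtained by fixing the state $\mathcal V_{8\kappa}|0\rangle$ in every large block which is not good. Then $\dim\mathcal C'=2^g$, and $A\cap O$ is correctable for $\mathcal C'$ by Lemma 2(3).

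*Step 2: all but $\kappa m$ of the other vertices give symmetries.* Let $U=O\setminus A$. A vertex $u\in U$ has no interior descendants, so its interior neighbours are among its ancestors. Record these neighbours as a vector $\nu(u)\in\mathbb F_2^I$.

For $i\in I$, let $U_i$ consist of those $u\in U$ whose lowest interior ancestor is $i$. Apart from its coordinate at $i$, the vector $\nu(u)$ for $u\in U_i$ is a restriction of a row of the cut matrix of ${\downarrow}i$. Hence these vectors span a space of dimension at most $\kappa$. Choose $J_i\subseteq U_i$ whose vectors form a basis, and let $J=\bigcup_iJ_i$. Then $|J|\le\kappa m$.

For each $u\in U\setminus J$ we obtain a set $S_u$ with
$$u\in S_u\subseteq\{u\}\cup J,\qquad |S_u|\le k+2,\qquad\sum_{v\in S_u}\nu(v)=0.$$
If $u$ has no interior ancestor, we take $S_u=\{u\}$. Let $\xi$ be the indicator vector of $S_u$, and let $n_o$ be the number of neighbours of $o$ in $S_u$. Every interior vertex has an even number of neighbours in $S_u$, so
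$$e_G(y+\xi,z)\equiv e_G(y,z)+e_G(\xi,0)+\sum_{o\in O}n_oy_o\pmod2 .$$
Therefore the function $\varphi$ of (3.1) is fixed by the operator
$$(K_uf)(y)=(-1)^{e_G(\xi,0)+\sum_o n_oy_o}\,f(y+\xi).$$

*Step 3: these symmetries fix all of $L^{-1}\mathcal C$.* The operator $K_u$ is supported on $R=R^{\uparrow}\cup R^{\downarrow}$, where
$$R^{\uparrow}=O\cap\bigcup_{v\in S_u}{\uparrow}v,\qquad R^{\downarrow}=\bigcup_{v\in S_u}O_v .$$
Since $k(k+2)<3^\kappa$, Lemma 3 with $Q=O$ gives $\tau(R^\uparrow)\le2\kappa$. For $v\in U$, the set $O_v$ contains no entire small block, so every small block which it meets has an edge of $C_v$ inside. Thus $R^\downarrow$ meets at most $k(k+2)$ small blocks, and $\tau(R^\downarrow)\le6\kappa$ by Lemma 2(2). By the other two parts of Lemma 2, $\tau(R)\le8\kappa$ and $R$ is correctable for $\mathcal C$.

The operator $(K_u-1)\bigotimes_{o\in R}L_o^{-1}$ is supported on $R$. It annihilates $\Psi_d$, because the remaining factors of $L^{-1}$ are invertible and commute with it. It therefore annihilates $\mathcal C$. So $K_uf=f$ for every $f\in L^{-1}\mathcal C$.

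*Step 4: counting dimensions.* For $a\in\{0,1\}^{A\cap O}$, put $M_a=|a\rangle\langle a|\bigotimes_{o\in A\cap O}L_o^{-1}$. The sum of these operators is invertible, so some $M_a$ is non-zero on $\mathcal C'$. By Step 1 it is injective there. Fix this $a$.

Let $\chi\in\mathcal C'$ and $f=L^{-1}\chi$, and suppose that $f(a,y)=0$ for all $y\in\{0,1\}^U$ supported in $J$. By Step 3, flipping the coordinates in $S_u$ changes the value of $f$ at most by a sign. Such a flip clears the coordinate $u\in U\setminus J$ and otherwise changes only coordinates in $J$. Hence $f(a,y)=0$ for every $y$. This means $M_a\chi=0$, so $\chi=0$.

Thus $2^{|J|}$ linear forms have no common non-trivial zero on $\mathcal C'$, and so $g\le|J|\le\kappa m$. Finally, $m\ge n/(2\kappa\,5^{8\kappa})\ge n/5^{9\kappa}$. ∎

The exponential dependence on $k$ cannot be avoided.

**Theorem 2.** *For $1\le j\le d$, the state $\Psi_d$ has a presentation of boundary width at most $4j+1$ with fewer than $4n/5^j$ interior vertices. The graph of every normal form of $\Psi_d$ has boundary width greater than $d/9-1$ and at most $4d$.*

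*Proof.* Take the graph $W_{d-j}$, where $W_0$ is a single vertex, and make all its vertices interior. Feed the spin of each leaf into its own copy of a normal form of $\mathcal V_j$. The Clifford operator on the input of this copy is a Hadamard or rigid function. In the first case it becomes an edge. In the second it becomes a path through one new vertex, since $[s+t=b]=\frac12\sum_z(-1)^{z(s+t+b)}$ over $\mathbb F_2$. Unary factors are absorbed into the weights. There are fewer than $(5/4+2)5^{d-j}$ interior vertices.

Arrange each group of siblings of $W_{d-j}$ in a chain, and hang it below the last member of the group of its parent. Hang each copy of $\mathcal V_j$ below the group of its leaf in the same way, as a chain consisting of the new vertex if there is one, the input spider, and the output spiders from left to right.

If $v$ is interior, ${\downarrow}v$ has at most five neighbours outside it. Otherwise ${\downarrow}v$ is a final segment of a $j$-block, and so a union of at most $4j$ blocks. Each block is fed by a single qubit, so the Schmidt rank is at most $2^{4j}$. By the equality case of (3.2), the cut-rank is at most $4j$.

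The same left-to-right chain gives the upper bound for normal forms of $\Psi_d$. The lower bound is Theorem 1 with $I=\emptyset$. ∎

## 4 Interior spiders in B-ESG languages

The previous section concerned graphs whose edges are all Hadamard wires. A B-ESG grammar has more freedom. It can join incomparable spiders through chains of thin vertices, copy a spin along plain wires, and place further spiders inside encoding edges. We now show that, for stabiliser diagrams, these devices cost only bounded width.

**Lemma 4.** *For every B-ESG grammar $B$ there is a constant $k$ with the following property. If a stabiliser diagram $D\in L(B)$ denotes $\Psi_d$ for some $d\ge1$, under some ordering of its legs, and has $m$ interior spiders, then $\Psi_d$ has a presentation of boundary width at most $k$ with at most $m$ interior vertices.*

*Proof.* Let $E$ be the encoded graph of $D$. The words thin and branching always refer to degrees in $D$. Since edges decode to connected graphs, thin vertices of $E$ also have degree at most two in $E$. Call an edge of $E$ *dense* if both ends are branching, and *sparse* otherwise. Let $E'$ be the result of decoding only the sparse edges, and let $P$ be its set of branching vertices.

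*Removing thin vertices.* Each connected component of the thin vertices of $E'$ is a path or a cycle. Its number of legs plus its number of edges to $P$ is at most two. A component containing a leg must be attached to $P$, since any one or two legs of $\Psi_d$ are entangled with the rest. Call a component a *link* if it joins two distinct vertices of $P$. Summing out the thin spins in (2.1) gives
$$\Psi_d(y)=\sum_{s\in\{0,1\}^P}\ \prod_{o\in O}L_o(y_o,s_{v(o)})\prod_{v\in P}w_v(s_v)\prod_{\{u,v\}\subseteq P}M_{uv}(s_u,s_v).\tag{4.1}$$
Here $v(o)$ is the vertex to which the leg $o$ is attached. The stabiliser function $M_{uv}$ is the product of the contributions of all dense edges and links between $u$ and $v$. At most $m$ vertices of $P$ are not of the form $v(o)$.

*Building a forest.* For each sparse edge of $E$, choose a thin end as its *tail* and call the other end its *head*. Give each node $x$ of the derivation tree a bag $\beta(x)$ containing:

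- the vertices created at $x$;
- the vertices obtained by decoding sparse edges whose tail is created at $x$;
- the head of each sparse edge for which $x$ lies on the tree path between the nodes creating its ends.

Consider the sparse edges with exactly one end in $E_x$, and the classes of D3. If the head is outside, its whole class is adjacent to the thin tail, so the class has at most two members. If the tail is outside, its class has at most two neighbours in $E_x$. These edges therefore have at most $4c$ heads. Applying this to $x$ and its children, every bag has size at most $b=c+2c^2+4c(c+1)$.

The bags containing a given vertex form a subtree, and every edge of $E'$ which is not dense lies in a bag. Contract each link into one of its ends and delete the other thin vertices. The bags still have size at most $b$ and the subtree property, and the two ends of each link now share a bag.

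Place each $v\in P$ at the highest node whose bag contains it, and arrange the vertices placed at one node in a chain. Together with the order of the derivation tree, this defines a forest on $P$. The ends of a link are comparable, because they share a bag. The ends of a dense edge are comparable by D2, because both are placed at or above the lower of their creating nodes.

Let $v$ be placed at $x$, and put $Y={\downarrow}v\setminus\beta(x)$ and $Z=P\setminus({\downarrow}v\cup\beta(x))$. All bags meeting $Y$ lie strictly below $x$, and no bag meeting $Z$ lies at or below $x$. So no link joins $Y$ to $Z$. Moreover, the vertices of $E$ in $Y$ lie in $E_x$, and those in $Z$ do not. Vertices of $P$ obtained by decoding have no dense edges. By D3,
$$\text{the array }(M_{yz})_{y\in Y,\,z\in Z}\text{ has at most }c+1\text{ distinct columns.}\tag{4.2}$$

*Removing rigid pairs.* Put $p=b+c+1$. Let $G_0$ be the graph of pairs $uv$ for which $M_{uv}$ is Hadamard. By (4.2), $\rho_{G_0}({\downarrow}v)\le p$ for all $v$.

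Call the connected components of the graph of rigid pairs *clusters*. At most $p$ clusters meet both ${\downarrow}v$ and its complement. Indeed, at most $b$ clusters meet $\beta(x)$. Any other such cluster contains a rigid pair $yz$ with $y\in Y$ and $z\in Z$, and then it contains every vertex of $Z$ with the same column as $z$.

Since rigid pairs are comparable, each cluster has a *top* vertex which is an ancestor of all its other members. The rigid constraints are consistent because $\Psi_d\ne0$, so they express each spin as the spin of its top plus a constant. Substitute this into (4.1). Apart from unary factors, the remaining interaction is $(-1)^{e_G}$, where $G$ joins two tops when an odd number of edges of $G_0$ join their clusters.

No cluster carries two legs, since these would have Schmidt rank at most 2 with the rest, rather than 4. So we may identify each leg with the top of its cluster and absorb the weight of that top into $L_o$. This is a presentation with at most $m$ interior vertices.

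Restrict the forest to the tops. If an edge of $G_0$ joins two clusters, both tops lie at or above its lower end, so we have an elimination forest of $G$. The rows of the cut matrix at a top $v$ correspond to the clusters contained in ${\downarrow}v$. The columns for clusters disjoint from ${\downarrow}v$ form a matrix obtained by summing rows and columns of the cut matrix of $G_0$, which has rank at most $p$. There are at most $p$ other columns. Hence $k=2p$ suffices. ∎

**Theorem 3.** *For every B-ESG grammar $B$ there is an $\varepsilon>0$ such that, for all $d\geq1$, every stabiliser diagram in $L(B)$ which denotes $\Psi_d$ has at least $\lfloor\varepsilon\,5^d\rfloor$ interior spiders.*

*Proof.* Take $k$ from Lemma 4 and $\varepsilon=5^{-9(k+1)}$, and apply Theorem 1. ∎

**Corollary 1.** *No B-ESG grammar generates normal forms of $\Psi_d$ for infinitely many $d$. In particular, Problem 1 has no B-ESG solution for the grammar $B_5$.*

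The grammar in Corollary 1 need not share its productions or its decoding system with $B_5$, and it may generate unrelated diagrams as well. So the corollary applies to the transformations of [13, 17, 18], used with rules which are sound for the ZX-calculus, and to any extension of them which stays within B-ESG grammars.

Two non-terminals per production suffice for the example. Attach $v_1,\dots,v_5$ to a single non-terminal by edges with five different labels, and let it split off one copy of $\mathsf Y$ at a time.

## 5 Normalising with confluent grammars

We have seen that Problem 1 cannot be solved under the boundary condition. We now solve it for confluent grammars. The approach follows Courcelle and Oum [5], who showed that the graphs locally equivalent to a given graph are CMSO-definable in it. We need a version for encoded diagrams which also keeps track of the Clifford operators.

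**Lemma 5.** *Fix a decoding system. Let an encoded graph $E$ decode to a stabiliser diagram $D$, and let 24 set variables assign a Clifford operator $L_o$ to each leg. There is a CMSO formula over $E$ stating that $\varphi=(\bigotimes_oL_o^{-1})[\![D]\!]$ is a non-zero multiple of a graph state. Another formula defines the edges of its graph.*

*Proof.* A stabiliser function $\varphi$ is a non-zero multiple of a graph state exactly when $\varphi(y)\ne0$ for all $y$ and $\varphi(1_u)=\varphi(0)$ for all legs $u$. Here $1_u$ is the indicator vector of $u$. In that case $u$ and $v$ are adjacent exactly when $\varphi(1_u)+\varphi(1_u+1_v)=0$. Each of these tests asks whether $\sum_sF'(s)=0$, where $F'$ is the function $F$ of (2.1) multiplied by a unary stabiliser function at each leg. It suffices to express this question in CMSO.

Rescale the finitely many kinds of factor so that their values lie in $\{0,\pm1,\pm i\}$. We claim that
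$$\sum_sF'(s)=0\iff\exists\xi\ \forall s\ \ F'(s+\xi)=-F'(s).\tag{5.1}$$
The implication from right to left is clear, as is the case $F'=0$. Otherwise let $\mathcal A$ be the affine support of $F'$, and let $\xi$ range over the translations preserving it. Then
$$\Big|\sum_sF'(s)\Big|^2=\sum_\xi\sum_{s\in\mathcal A}F'(s+\xi)/F'(s).$$
Each ratio is a constant times $(-1)^{l(s)}$ with $l$ linear. So the inner sum vanishes unless the ratio is a constant $\theta(\xi)$ on $\mathcal A$. The translations with constant ratio form a group, and $\theta$ is a homomorphism from it to $\{\pm1\}$. The total can therefore vanish only if $\theta(\xi)=-1$ for some $\xi$. This proves (5.1).

Spin assignments are sets of vertices. The value $F'(s)$ is zero exactly when some factor is zero. Otherwise it is determined by the numbers, modulo 4, of vertices and edges with each combination of labels and spins. To count edges of a given kind modulo 4, count for $r=1,2,3$ the vertices which have $r$ such outgoing edges modulo 4. Hence the right side of (5.1) is a CMSO formula. ∎

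The passage from automata to grammars in the next proof adapts a construction of Engelfriet and van Oostrom [10], keeping the productions of the two sides in bijection.

**Theorem 4.** *Let $B$ be a B-ESG grammar of stabiliser diagrams. One can construct a rewrite pattern $(B',N)$, with $B'$ a B-ESG grammar and $N$ confluent, whose instantiations are exactly the rules $D\to D'$ where $D\in L(B)$ is non-zero and $D'$ is a normal form of $D$. If $B$ is linear, then $N$ is a linear B-ESG grammar.*

*Proof.* By W2–W4, the legs of a derived graph are the inputs and outputs of the bodies used. Copy each production once for every assignment of Clifford operators to its legs. Fact 1 and Lemma 5 give a deterministic automaton, with state set $\mathcal Q$, which reads the resulting derivation trees with some legs marked. It has two distinguished sets of states. An unmarked tree reaches a *valid* state when its Clifford operators belong to a normal form. Such a tree with two marked legs reaches an *accepting* state when these legs are adjacent in the normal form.

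Annotate each non-terminal with two pieces of data. The first is the state of its unmarked subtree. The second is the set of states at that position which lead to acceptance when everything else is unmarked. The first is determined from the children and the second from the parent and siblings, so we can keep exactly the consistently annotated productions. Add a new initial symbol with copies of the productions for those annotations of the old one which consist of a valid state and the accepting set. This is $B'$. Its derivation trees correspond to pairs of a derivation tree of $B$ and a normal form of its diagram.

Call the legs and non-terminals of a body its *items*, and order them. Put $\mathcal Q_p=\mathcal Q$ if the item $p$ is a non-terminal, and $\mathcal Q_p=\{*\}$ if it is a leg, where $*$ means that the leg is marked. With all other items unmarked, an annotated production determines:

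- for each item $p$, the map $\mu_p:\mathcal Q_p\to\mathcal Q$ giving the state at this node;
- for items $p<p'$, the set $R_{pp'}\subseteq\mathcal Q_p\times\mathcal Q_{p'}$ of pairs which lead to acceptance.

The corresponding body of $N$ has the same non-terminals and legs. Each leg is joined by the chain for its Clifford operator to a new $Z_0$ spider, which represents that item. For $p<p'$ there is an edge from $p$ to $p'$ labelled $R_{pp'}$. The connection instructions replace an incoming edge labelled $R$ by an edge to each item $p$ labelled $(\mathrm{id}\times\mu_p)^{-1}(R)$, and treat outgoing edges symmetrically. Edges with empty labels are omitted. The label $\{(*,*)\}$ is a new encoding label, which decodes to a Hadamard wire.

Expanding two adjacent non-terminals in either order produces the labels $(\mu_p\times\mu_{p'})^{-1}(R)$, so $N$ is confluent. By induction on derivations, the label between any two items of a sentential form is the set of pairs which lead to acceptance when everything else is unmarked. Hence two spiders end up joined exactly when their legs are adjacent in the normal form.

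If $B$ is linear, no sentential form has two non-terminals. We may then drop all instructions for non-terminal neighbours, which gives the boundary condition. Instructions involve only spiders and non-terminals, and every edge between node-vertices has the label $\{(*,*)\}$. So the other conditions of Definition 1 hold too. ∎

Confluent grammars are no larger than this task requires, in the sense that they describe no new families of states. The following is a grammar version of the result of Kwon and Oum [14] that graphs of small rank-width are pivot-minors of graphs of small tree-width.

**Theorem 5.** *A set of non-zero stabiliser states, taken up to scalars and the order of legs, is denoted by a B-ESG grammar of stabiliser diagrams if and only if it is denoted by a confluent grammar of normal forms.*

*Proof.* One direction is Theorem 4. Conversely, given a confluent grammar, construct the annotated productions and the data $\mu_p,R_{pp'}$ as above. Being a leg is a CMSO property, so the legs of each body can be guessed together with their Clifford operators and checked by the automaton.

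We build a new body for each annotated production. It has a $Z_0$ spider with spin $\sigma_{p,a}$ for every item $p$ and every $a\in\mathcal Q_p$. If $p$ is a leg, its spider is joined to it by the chain for its Clifford operator. If $p$ is a non-terminal, the spider for $a$ is joined to it by an edge labelled $a$. Add an $h$-edge between the spiders for $(p,a)$ and $(p',a')$ whenever $(a,a')\in R_{pp'}$. Unless the non-terminal $x$ being expanded is the initial one, impose
$$\sigma_{x,q}=\sum_{(p,a):\ \mu_p(a)=q}\sigma_{p,a}\pmod 2\qquad(q\in\mathcal Q).$$
Each constraint is imposed by one more $Z_0$ spider, with $h$-edges to all spiders in the constraint. The edge to the spider for $(x,q)$ comes from a connection instruction. These productions form a B-ESG grammar.

The constraints force $\sigma_{x,q}$ to be the sum of the spins of those legs below $x$ which give the state $q$ at $x$ when marked alone. So each pair of adjacent legs $u,v$ contributes the sign $(-1)^{\sigma_{u,*}\sigma_{v,*}}$ exactly once, at the lowest node above both, and other pairs contribute nothing. The diagram therefore denotes the same state as the normal form. ∎

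## 6 Conclusion and future work

B-ESG grammars and confluent grammars denote the same families of stabiliser states, but only confluent grammars can always do so in normal form. Under the boundary condition, normalisation always succeeds with one non-terminal per production. With two it can fail, leaving a number of interior spiders proportional to the number of legs. A system for rewriting grammars which is meant to reach graph-state normal forms must therefore go beyond B-ESG grammars, and allowing adjacent non-terminals is enough.

Several questions remain. Theorems 1 and 2 do not determine the constant in the exponent. Theorem 1 allows arbitrary weights and one-qubit operators, but Lemma 4 uses the form of stabiliser functions, and we do not know whether Theorem 3 extends to diagrams with arbitrary phases. The construction of Theorem 4 passes through logic and is not efficient, so a direct procedure based on local complementation of productions would be preferable in a proof assistant. Finally, one may ask whether it is decidable if a given family has B-ESG normal forms.
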